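# ON THE ACCURACY WITH WHICH SILVERMAN'S TEST FOR MULTIMODALITY CAN BE CALIBRATED

Claude

*Autonomous unpublished manuscript*

*Abstract:* Hall and York (2001) calibrated Silverman's bandwidth test so that its level error tends to zero when the density has one mode, with nonzero curvature, and no shoulder. We give a calibration for the hypothesis of at most $j$ modes, for any $j$, and determine how quickly the level error can be made to vanish. The method redraws the data in selected histogram cells, holding their local power sums fixed. We treat compactly supported densities $f$ that slope towards both ends of their support and have finitely many stationary points, each of finite order and with $f>0$. Let $p$ be the greatest multiplicity of a zero of $f'$, and let $f$ have Hölder smoothness $\beta>p+1$. Without knowledge of $p$, the method consistently estimates the null distribution of the critical bandwidth, and the test is asymptotically equivalent to the one based on the true null quantile. Its level error is at most $n^{-(\beta-p-1)/(2p+3)}$ times a factor that may diverge arbitrarily slowly. Over Hölder classes, no test with this equivalence property can dispense with the factor. If $f$ is infinitely differentiable on its support, the error is smaller than every power of $n^{-1}$.

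*Key words and phrases:* Bandwidth, bootstrap, conditional test, density estimation, level error, mode, shoulder, sufficiency.

## 1. Introduction

Silverman (1981, 1983) tests the hypothesis that a density $f$ has at most $j$ modes by asking how much a kernel estimator must be smoothed before it, too, has at most $j$ modes. His bootstrap does not estimate the null distribution of this critical bandwidth consistently. Hall and York (2001) corrected the test for $j=1$. They showed that the level of the corrected test converges to the nominal one when the only stationary point of $f$ is a mode with nonzero curvature. Their result has three limitations. It does not extend to $j\ge2$, where unknown ratios enter the limit. It excludes shoulders and degenerate modes, which change the order of magnitude of the statistic. And it provides no rate of convergence. In this paper we remove all three.

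Our calibration is conditional. A histogram locates the places where $f$ is nearly flat, and selects a cell width somewhat greater than the critical bandwidth. The data in those cells are redrawn as though they were uniformly distributed, subject to their first few power sums being unchanged. If $\log f$ were a polynomial on each cell, the resulting $p$-value would be exactly uniform. Level error is therefore governed by polynomial approximation. Moreover, because the cells are wide relative to the bandwidth, conditioning has asymptotically no effect on the distribution of the statistic.

Like Hall and York in their main theorems, we assume that $f$ is supported on $[a,b]$, that $f'(a+)>0>f'(b-)$, and that $f$ is positive at its stationary points. We allow any finite number of these, the zeros of $f'$ having greatest multiplicity $p$. For Hölder classes of smoothness $\beta>p+1$, defined in Section 3.1, we prove the following. Among tests that are asymptotically equivalent to the ideal test, which uses the true null quantile of the critical bandwidth, a uniform level error $\eta_n$ is attainable if and only if

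$$n^{(\beta-p-1)/(2p+3)}\,\eta_n\to\infty .$$

In the nondegenerate case the threshold is $n^{-(\beta-2)/5}$. The null distribution then depends on values of $f''$, which can be estimated only at rate $n^{-(\beta-2)/(2\beta+1)}$ (Stone (1980)). Thus the level can be controlled much more accurately than the nuisance parameters can be estimated. Note that an accurate level alone could be had by ignoring the data. What matters is its combination with equivalence to the ideal test.

The large-sample theory of the critical bandwidth was developed by Mammen, Marron and Fisher (1992) and Mammen (1995). Cheng and Hall (1999) calibrated the test for a density with one mode and one shoulder. They showed that this calibration is generally conservative when the shoulder is absent, and gave evidence that a calibration which ignores the shoulder is anticonservative when it is present. Hall and Ooi (2004) showed that neither the ordinary bootstrap nor subsampling recovers the distribution of the number of modes at bandwidths of size $n^{-1/5}$. For the excess mass statistic, asymptotically correct calibrations were given by Cheng and Hall (1998) for one mode, and by Ameijeiras-Alonso, Crujeiras and Rodríguez-Casal (2019) for exactly $j$ modes, all stationary points being nondegenerate. Dümbgen and Walther (2008) obtained finite-sample, generally conservative, lower confidence bounds for the number of modes. Kostyshak (2025) addressed intervals of constancy, which we do not treat. We know of no earlier rate, or lower bound, for the level error of a calibrated bandwidth test.

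Several of our tools are borrowed. Testing conditionally on a sufficient statistic goes back to Bartlett (1937). Approximate forms, with level error bounded through total variation distance, are due to Berrett, Wang, Barber and Samworth (2020) and Barber and Janson (2022); see also Xie and Huang (2025). Diaconis, Holmes and Shahshahani (2013) resampled uniform variables given their power sums, in connection with Neyman's smooth test. That a small part of a sample is nearly independent of a sufficient statistic is the theme of Diaconis and Freedman (1988). Our rule for the cell width is in the spirit of Lepski (1990).

Section 2 describes the test and gives a finite-sample bound. Section 3 states the asymptotic results, and Section 4 contains the proofs. The paper is theoretical: the tuning constants are chosen to suit the proofs, and we make no claim about numerical performance.

## 2. Conditional Test and Its Properties

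### 2.1. Testing the hypothesis of at most $j$ modes

Let $\mathcal X=\{X_1,\dots,X_n\}$ be a random sample from $f$. We test $H_0$, that $f$ has at most $j$ modes, against $H_1$, that it has more. With $K$ the standard normal density, put

$$\hat f_h(x)=(nh)^{-1}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big),\qquad \hat h=\inf\{h:\hat f_h\text{ has at most }j\text{ modes}\}.$$

The number of modes of $\hat f_h$ is nonincreasing and right-continuous in $h$ (Silverman (1981)). Hence $\hat h\le h$ if and only if $\hat f_h'$ has at most $2j-1$ sign changes.

The calibration involves a threshold $\tau=\tau(n)\in[1,\log n]$ and an integer $k=k(n)\ge1$. Let $\mathcal W$ be the set of integer powers of 2 in $[n^{-1/4}/4,\,1/\log n]$. For $w\in\mathcal W$, let $N_l$ be the number of data in the cell $B_l=[lw,(l+1)w)$. Say that the index $l$ is *$u$-flat* if

$$N_{l-1}>0,\qquad N_l>0,\qquad |N_l-N_{l-1}|\le u\,(nw)^{1/2}.$$

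Let $\hat w(u)$ be the largest $w\in\mathcal W$ for which three consecutive indices are $u$-flat. If there is no such $w$, take the least element of $\mathcal W$. Write $\mathcal L_w$ for the set of $\tau^2$-flat indices at width $w$.

We use cells of width $\hat w=\hat w(\tau)$, and call $B_l$ *active* if $l\in\mathcal L=\mathcal L_{\hat w}$. For a cell of width $w$, define

$$T_l=\sum_{X_i\in B_l}(1,u_i,\dots,u_i^k),\qquad u_i=X_i/w-l. \tag{2.1}$$

The resample $\mathcal X^*$ is drawn as follows. Data in inactive cells are retained. Independently for each active cell, its $N_l$ points are replaced by a draw from the distribution of $N_l$ independent uniform variables on that cell, conditional on their version of $T_l$ taking the observed value.

Let $\hat h^*$ be the critical bandwidth of $\mathcal X^*$. With $U$ an independent uniform variable on $(0,1)$, which serves only to break ties, put

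$$\hat\pi=P(\hat h^*>\hat h\,|\,\mathcal X)+U\,P(\hat h^*=\hat h\,|\,\mathcal X).$$

Our test of nominal level $\alpha$ is:

$$\text{reject }H_0\text{ if }\quad\hat\pi\le\alpha\quad\text{or}\quad\hat h>\hat w(\log n). \tag{2.2}$$

The second clause detects modes that are wider than a cell, and which resampling would therefore preserve.

### 2.2. Properties of the test

Let $\mathcal S_0$ be the sigma-field generated by $\hat w$ and by the list of cells to which $X_1,\dots,X_n$ belong. Let $\mathcal S$ be generated by $\mathcal S_0$, the $T_l$ for active cells, and the data in inactive cells. Write $\rho_l\in[0,\infty]$ for the least uniform distance, on $B_l$, between $\log f$ and a polynomial of degree at most $k$. Put

$$\Delta=E\min\Big\{1,\ \tfrac12\Big(\sum_{l\in\mathcal L}N_l\,\rho_l^2\Big)^{1/2}\Big\}.$$

**Theorem 2.1.** *For every density $f$,* (a) $|P(\hat\pi\le\alpha)-\alpha|\le\Delta$ *for all $\alpha\in(0,1)$, and* (b) $E\sup_x|P(\hat h^*\le x\,|\,\mathcal X)-P(\hat h\le x\,|\,\mathcal S)|\le2\Delta$.

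### 2.3. Computation, and testing on an interval

Resamples may be generated by a Markov chain of the kind used by Diaconis, Holmes and Shahshahani (2013). Choose $k+1$ points in an active cell. Their first $k$ power sums fix all coefficients of $\prod_i(u-u_i)$ except the constant term. That term has conditional density proportional to $\prod_{i<i'}|u_i-u_{i'}|^{-1}$ on the set where all the roots lie in $[0,1]$, and redrawing it is a reversible move.

Following Besag and Clifford (1989), run the chain from $\mathcal X$ for a fixed number of steps, and from there make $B$ independent runs of the same length. Replace $\hat\pi$ by $(B+1)^{-1}$ times the rank of $\hat h$ among the $B+1$ critical bandwidths, counting from the top and breaking ties at random. If $\alpha(B+1)$ is an integer, Theorem 2.1(a) and Theorem 3.1 below remain true for that $\alpha$, since their proofs use only exchangeability of the sample and resamples. We do not study the mixing time, which affects power.

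To test for modes in a compact interval, one may discard the data outside it. Conditional on the number retained, our results apply whenever the truncated density satisfies the conditions below.

## 3. Theoretical Results

### 3.1. Level error under $H_0$

A *level point* of $f$ is a zero of $f'$ interior to the support, and its *order* is its multiplicity as a zero. Points of odd order are turning points, and points of even order are shoulders. Our basic assumption is as follows.

**(C)** The density $f$ vanishes outside $[a,b]$, has $p+1$ continuous derivatives on $[a,b]$, and satisfies $f'(a+)>0>f'(b-)$. It has finitely many level points $t_1,\dots,t_m$, with orders $p_1,\dots,p_m$ whose maximum is $p$. Each $f(t_i)>0$, and $f$ has at most $j$ modes.

For $j=p=1$ this is the assumption of Theorems 3.1 and 3.2 of Hall and York (2001).

Put $d(x)=\min_i|x-t_i|$. For $\beta>p+1$, let $\|f\|_\beta$ be the Hölder norm on $[a,b]$. It is the largest of the suprema of $|f|,\dots,|f^{(\ell)}|$ and the Hölder constant of $f^{(\ell)}$ with exponent $\beta-\ell$, where $\ell=\lceil\beta\rceil-1$. Let $\mathcal F=\mathcal F_j(p,\beta,M)$ be the class of densities that satisfy (C), have $\|f\|_\beta\le M$ and $[a,b]\subseteq[-M,M]$, have the points $a,t_1,\dots,t_m,b$ at least $1/M$ apart, and satisfy

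$$f(t_i)\ge 1/M,\qquad |f^{(p_i+1)}(t_i)|\ge1/M,\qquad |f'(x)|\ge d(x)^p/M\ \text{ on }[a,b]. \tag{3.1}$$

Every density that satisfies (C) and has $\|f\|_\beta<\infty$ lies in such a class. Define

$$\kappa=\frac{\beta-p-1}{2p+3}.$$

**Theorem 3.1.** *Let $j,p\ge1$ and $\beta>p+1$, and suppose $1\le\tau\le\log n$ and $k\ge\beta-1$. There is a constant $C$, depending only on $j,p,\beta$ and $M$, such that for all sufficiently large $n$ the test* (2.2) *satisfies*

$$\sup_{f\in\mathcal F}\ \sup_{0<\alpha<1}\ |P_f(\text{reject }H_0)-\alpha|\le C\,\tau^\beta\,n^{-\kappa}.$$

*In particular, if $k\to\infty$ and $f$ satisfies* (C) *and is infinitely differentiable on $[a,b]$, then the level error at $f$ is $O(n^{-A})$ for every $A>0$.*

### 3.2. Conditional distribution of $\hat h^*$ under $H_0$

Let $W$ be a standard Wiener process on the line, write $W(g)=\int g\,dW$, and put

$$Z(s)=\int K'(s-u)\,dW(u),\qquad H_p(s)=\int(s+u)^pK(u)\,du .$$

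For $\lambda>0$, let $\nu(\lambda)$ be the number of zeros of $\lambda H_p+Z$. Let $\mathcal P=\{i:p_i=p\}$, and let $(W_i,\nu_i)$, $i\in\mathcal P$, be independent copies of $(W,\nu)$. Write $m_0$ for the number of turning points of order less than $p$. With $A_i=f^{(p_i+1)}(t_i)/p_i!$ and $h_0=n^{-1/(2p+3)}$, define

$$G(r)=P\Big\{m_0+\sum_{i\in\mathcal P}\nu_i(\lambda_i)\le2j-1\Big\},\qquad \lambda_i=r^{p+3/2}\,|A_i|\,f(t_i)^{-1/2}.$$

The *ideal test* at $f$ rejects when $\hat h$ exceeds its true $(1-\alpha)$-quantile under $f$. Call a sequence of tests, possibly randomized, *faithful at $f$* if the $P_f$-probability that it disagrees with the ideal test tends to zero.

Lemma 4.4 supplies an increasing sequence of finite absolute constants $\gamma_k\ge k$. We shall ask that

$$\tau\to\infty,\qquad \tau\le\log n,\qquad \gamma_k=O(\log\tau). \tag{3.2}$$

The last condition holds if $k$ is fixed. It also holds if $k$ diverges sufficiently slowly, at a rate that does not depend on $f$.

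**Theorem 3.2.** *Let $f\in\mathcal F$, and assume* (3.2) *and $k\ge\beta-1$. Then* (a) *$G$ is a continuous distribution function on $(0,\infty)$, and $P(\hat h\le rh_0)\to G(r)$ uniformly in $r$;* (b) *$\sup_x|P(\hat h^*\le x\,|\,\mathcal X)-P(\hat h\le x)|\to0$ in probability; and* (c) *the test* (2.2) *is faithful at $f$, for each $\alpha\in(0,1)$.*

For $p=1$ and exactly $j$ modes, part (a) is the limit law of Hall and York (2001); for a shoulder, see Cheng and Hall (1999). Part (b) is the property that Silverman's bootstrap lacks. With $\tau=\log n$ and $k$ diverging slowly, a single procedure satisfies Theorems 3.1 and 3.2 for every $p$ and $\beta$.

### 3.3. Optimality

Any calibration that consistently estimates the null distribution of $\hat h$ gives a faithful test. The next result determines the level accuracy available to such tests.

**Theorem 3.3.** *Fix $j,p\ge1$, $\beta>p+1$ and $\alpha\in(0,1)$, and let $\mathcal F=\mathcal F_j(p,\beta,M)$.*

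(a) *Suppose $f_0$ has exactly $j$ modes and lies in $\mathcal F_j(p,\beta,M')$ for some $M'<M$. Then every sequence of tests that is faithful at $f_0$ satisfies*

$$n^{\kappa}\sup_{f\in\mathcal F}|P_f(\text{reject }H_0)-\alpha|\to\infty .$$

(b) *Conversely, if $n^\kappa\eta_n\to\infty$, then $\tau$ and $k$ can be chosen so that the test* (2.2) *is faithful at every $f\in\mathcal F$ and, for all large $n$, has level error at most $\eta_n$ throughout $\mathcal F$.*

A suitable $f_0$ exists for all large $M$; it may be taken to be a polynomial on an interval. Part (a) says nothing about tests that are not faithful. In particular we do not apply it to the test of Hall and York, whose critical value is computed from an inconsistent bootstrap.

### 3.4. Behaviour under $H_1$

**Theorem 3.4.** (a) *Suppose a density $f$ has continuity points $x_0<\dots<x_{2j}$ such that $f(x_{2i-1})<\min\{f(x_{2i-2}),f(x_{2i})\}$ for $1\le i\le j$. Then the power of the test* (2.2) *tends to 1.*

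(b) *Assume the conditions of Theorem* 3.2*, and let $f_n(x)=f(x)+h_0^{p+1}g\{(x-t_i)/h_0\}$, where $g$ is bounded, is compactly supported and has integral zero. Under $f_n$, the test* (2.2) *and the ideal test at $f$ agree with probability tending to 1.*

For $i\in\mathcal P$ and suitable $g$, the densities in (b) have more than $j$ modes. Thus the level accuracy costs no power, to first order, against alternatives on the scale of the critical bandwidth.

### 3.5. Alternative regularity conditions

Hölder continuity is needed only for the rate. The following result includes the densities in Hall and York's Theorems 3.1 and 3.2.

**Theorem 3.5.** *Assume only* (C)*, and let $k\ge p+1$. If $\tau$ is bounded, the level of the test* (2.2) *converges to $\alpha$. If* (3.2) *holds and $\tau$ diverges sufficiently slowly, at a rate depending on $f$, then the conclusions of Theorem* 3.2 *hold.*

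## 4. Technical Arguments

Below, $d_{\rm TV}$ is the greatest difference between the probabilities of an event under two laws, and $n$ is sufficiently large. A sequence is *negligible* if it is $O(n^{-A})$ for every $A$. The positive constants $c$ and $C$ may change from line to line. In Section 4.2 they depend only on $j,p,\beta$ and $M$. Lemmas 4.1 and 4.2 hold also for any single density satisfying (C), with constants depending on that density.

### 4.1. Proof of Theorem 2.1

The widths are dyadic, so the counts at width $w$ determine those at all larger widths. Hence they determine whether $\hat w=w$, and they also determine $\mathcal L_w$. Given $\mathcal S_0$, therefore, the data are independent, and each has density proportional to $f$ on its cell.

Define a second law $Q$ for $\mathcal X$ by retaining the distribution on $\mathcal S_0$ and this conditional independence, but replacing $f$ on each active cell by $\exp(\varpi_l)$. Here $\varpi_l$ is a polynomial attaining $\rho_l$, or zero if $\rho_l=\infty$. Put $y=\log f-\varpi_l$. For a datum $X$ in that cell, the Kullback–Leibler divergence between the two conditional laws is

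$$E\,y(X)+\log E\,e^{-y(X)}\le\rho_l^2/2,$$

by Hoeffding's lemma. Summing over the data, applying Pinsker's inequality and averaging over $\mathcal S_0$ gives $d_{\rm TV}(P,Q)\le\Delta$.

Under $Q$, the joint density of the points in an active cell is a function of $T_l$. The resampling distribution, $\Pi$ say, is therefore a version of $Q(\cdot\,|\,\mathcal S)$. So $\hat\pi$ is exactly uniform under $Q$, which proves (a).

For (b), let $P'$ be the law that agrees with $P$ on $\mathcal S$ and has conditional distribution $\Pi$. Then $d_{\rm TV}(P',Q)\le d_{\rm TV}(P,Q)$, and so

$$E\,d_{\rm TV}\{P(\cdot\,|\,\mathcal S),\Pi\}=d_{\rm TV}(P,P')\le2\Delta .$$

### 4.2. Proof of Theorem 3.1

Write $f_h=E\hat f_h$. The polynomial $H_p$ has nonnegative coefficients and the parity of $p$, and $H_p'=pH_{p-1}$. Hence $|H_p(s)|\ge c(1+|s|)^p$ for all $s$ if $p$ is even, and for $|s|\ge1$ if $p$ is odd.

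Given $\epsilon>0$, Taylor's theorem provides $\delta>0$ with the following property. For $v=0,1$ and $|y-t_i|\le2\delta$, $f^{(1+v)}(y)$ differs from the $v$th derivative of $A_i(y-t_i)^{p_i}$ by at most $\epsilon|y-t_i|^{p_i-v}$. Now convolve with the kernel. At points within $\delta$ of $t_i$, the region $|y-t_i|>2\delta$, including any jumps of $f$ at $a$ and $b$, contributes an amount exponentially small in $h^{-2}$. Therefore, for small $h$ and $|hs|\le\delta$,

$$\big|f_h^{(1+v)}(t_i+hs)-A_ih^{p_i-v}H_{p_i}^{(v)}(s)\big|\le C\epsilon\,\{h(1+|s|)\}^{p_i-v},\qquad v=0,1, \tag{4.1}$$

where $C$ does not depend on $\epsilon$. Fix $\epsilon$ and $\delta$ small. In particular, let the intervals $[t_i-2\delta,t_i+2\delta]$ be disjoint subsets of $(a,b)$ on which $f\ge1/(2M)$.

If $x\in[a,b]$ and $d(x)\ge\delta$, the signed measure $df$ has constant sign on $[x-\delta/2,x+\delta/2]$, because a jump at $a$ or $b$ has the same sign as $f'$ nearby. It follows from (3.1) that $|f_h'(x)|\ge c$. Combining this with (4.1) we obtain, for small $h$ and $x\in[a,b]$,

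$$\begin{aligned}|f_h''(x)|&\ge c\,h^{p-1}&&\text{if $x$ is within $h$ of a turning point},\\ |f_h'(x)|&\ge c\,\{h+d(x)\}^p&&\text{otherwise}.\end{aligned} \tag{4.2}$$

**Lemma 4.1.** *If $h$ is sufficiently small and $nh^{2p+3}\ge1$, then $P(\hat h>h)\le Cn\exp(-cnh^{2p+3})$.*

**Proof.** For $v=0,1$, the quantity $\hat f_h^{(1+v)}(x)$ is a mean of independent terms that are bounded by $Ch^{-2-v}$ and have variance at most $Ch^{-3-2v}$. For fixed $\eta>0$, Bernstein's inequality gives

$$P\big\{|\hat f_h^{(1+v)}(x)-f_h^{(1+v)}(x)|>\eta h^{p-v}\big\}\le2\exp(-cnh^{2p+3}).$$

These differences have Lipschitz constants at most $Ch^{-4}$. Using a grid of $Ch^{-p-3}\le Cn$ points, we see that outside an event of the stated probability they are at most $2\eta h^{p-v}$ throughout $[a,b]$. For small $\eta$, (4.2) then shows that $\hat f_h'$ vanishes in $[a,b]$ only within $h$ of a turning point, and at most once near each. It has no zero outside the range of the data. So $\hat f_h'$ has at most $2j-1$ zeros. ∎

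Put $w_*=(\tau^2/n)^{1/(2p+3)}$. For $w\in\mathcal W$ write $z=w/w_*$, so that $nw^{2p+3}=\tau^2z^{2p+3}$. Let $\mathcal A_w$ be the set of $l$ such that $|lw-t_i|\le2w$ for some $i\in\mathcal P$.

**Lemma 4.2.** *Let $1\le\tau\le\log n$.*

(a) *If $z\ge C$, then $P(\hat w=w)\le C\exp(-c\tau^2z^{2p+3})$.*

(b) $P(\hat w<cw_*)\le C\exp(-c\tau^2)$.

(c) $E|\mathcal L_w|\le C\tau^{1/p}\{1+z^{-(2p+3)/(2p)}\}$.

(d) *Outside an event of negligible probability, for all $w\in\mathcal W$ and $l\in\mathcal L_w$, the cell $B_l$ lies within $\delta$ of a level point and $N_l\le2Mnw$.*

(e) *If $\tau\to\infty$ and $z$ is bounded, then $P(\mathcal A_w\subseteq\mathcal L_w)\to1$.*

**Proof.** Put $D_l=N_l-N_{l-1}$. Direct calculation and Bernstein's inequality give, for $0<x\le Cnw$,

$$ED_l=n\int(w-|y-lw|)_+\,df(y),\qquad P(|D_l-ED_l|\ge x)\le2\exp\{-cx^2/(nw)\}. \tag{4.3}$$

A flat index must have $lw\in[a,b]$. If also $d(lw)\ge w$, then $df$ has constant sign where the integrand is positive. Retaining only $|y-lw|\le w/2$ and using (3.1), we get $|ED_l|\ge cnw^2d(lw)^p$. Consequently, if $d(lw)\ge w$ and $nw^3d(lw)^{2p}\ge Cu^2$,

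$$P(l\text{ is }u\text{-flat})\le2\exp\{-cnw^3d(lw)^{2p}\}. \tag{4.4}$$

For each integer $i\ge0$, only a bounded number of indices satisfy $i\le d(lw)/w<i+1$.

Among three consecutive indices, at least one has $d(lw)\ge w$. If $z\ge C$, then $w$ is not the least element of $\mathcal W$, and (4.4) applies with $u=\tau$ to all such indices. Summation gives (a).

For (c), take $u=\tau^2$ and $i_0=\{C\tau^4/(nw^{2p+3})\}^{1/(2p)}$. At most $C(1+i_0)$ indices have $d(lw)/w<\max(1,i_0)$. By (4.4), the others contribute at most $C\sum_{i\ge1}\exp\{-c(i/i_0)^{2p}\}\le Ci_0$ to $E|\mathcal L_w|$. Since $i_0=C\tau^{1/p}z^{-(2p+3)/(2p)}$, this proves (c).

Part (d) follows from (4.4), the inequality $nw^3\ge n^{1/4}/64$, and the exponential tail bound for $N_l$, which is binomial with mean at most $Mnw$.

Finally, let $l\in\mathcal A_w$. Then

$$|ED_l|\le Cnw^{p+2}=C\tau z^{p+3/2}(nw)^{1/2},$$

and $B_{l-1}$ or $B_l$ is empty with probability at most $2e^{-cnw}$. Together with (4.3), this gives (e). For (b), choose $w\in\mathcal W$ with $c_0/2\le z\le c_0$, where $c_0$ is so small that $|ED_l|\le\tau(nw)^{1/2}/2$. With probability at least $1-C\exp(-c\tau^2)$, all indices in $\mathcal A_w$ are $\tau$-flat. They include three consecutive ones, and so $\hat w\ge w$. ∎

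We can now prove the theorem. Put $h_1=c\{(\log n)^2/n\}^{1/(2p+3)}$. By Lemma 4.2(b) with $\tau=\log n$, and Lemma 4.1,

$$P\{\hat h>\hat w(\log n)\}\le P\{\hat w(\log n)<h_1\}+P(\hat h>h_1)\quad\text{is negligible}. \tag{4.5}$$

By Theorem 2.1(a) it remains to bound $\Delta$. Within $\delta$ of the level points, $\log f$ has bounded Hölder norm of order $\beta$. Its Taylor polynomial of degree $\lceil\beta\rceil-1\le k$ shows that $\rho_l\le Cw^\beta$ for cells of width $w$ there. By Lemma 4.2(c), (d) and the Cauchy–Schwarz inequality, apart from a negligible term,

$$\begin{aligned}\Delta&\le C\sum_{w\in\mathcal W}(nw)^{1/2}w^\beta\,\{P(\hat w=w)\,E|\mathcal L_w|\}^{1/2}\\ &\le C\tau^{1/(2p)}n^{1/2}w_*^{\beta+1/2}\sum_{w\in\mathcal W}z^{\beta+1/2}\{1+z^{-(2p+3)/(4p)}\}\,P(\hat w=w)^{1/2}.\end{aligned} \tag{4.6}$$

The values of $z$ form a geometric progression. The terms with $z\le C$ have bounded sum, since $(2p+3)/(4p)\le5/4<\beta+1/2$. The remaining terms have bounded sum by Lemma 4.2(a). Hence

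$$\Delta\le C\,\tau^{1/(2p)+(2\beta+1)/(2p+3)}\,n^{-\kappa}\le C\tau^\beta n^{-\kappa},$$

where the last step uses $\beta\ge2$. The final assertion of the theorem follows because an infinitely differentiable $f$ lies in some $\mathcal F_j(p,\beta,M)$ for every $\beta$.

### 4.3. Proof of Theorem 3.2

We use two facts about a $C^1$ Gaussian field $V$ from $\mathbb R^d$ to $\mathbb R^{d'}$ whose values have a fixed nonsingular covariance matrix (Azaïs and Wschebor (2009), Proposition 6.11 and Theorem 6.2).

* *Bulinskaya's lemma.* If $d'>d$, then almost surely $V$ has no zero.
* *Rice's formula.* If $d'=d$, and almost surely $\det V'\neq0$ at every zero, then the expected number of zeros in a Borel set is the integral over that set of $E\{|\det V'(y)|\mid V(y)=0\}$ times the density of $V(y)$ at 0.

The process $Z$ is smooth, stationary and ergodic, and $(Z,Z',Z'')$ has nonsingular covariance. Almost surely, $Z(s)=o(|s|)$ and $Z$ has infinitely many sign changes. Thus, for fixed $\lambda$, the zeros of $\lambda H_p+Z$ are almost surely simple and finite in number, and $\nu$ is almost surely constant near $\lambda$. Furthermore, $\nu(\lambda)\to\infty$ as $\lambda\to0$. For all large $\lambda$ we have $\nu(\lambda)=\nu_0$, where $\nu_0=0$ for even $p$ and $\nu_0=1$ for odd $p$. It follows that $G$ is continuous, with $G(0+)=0$ and $G(\infty)=1$.

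Fix $r>0$, put $h=rh_0$, and define

$$W_{ni}(g)=\mathrm{sgn}(A_i)\,\{nhf(t_i)\}^{-1/2}\sum_{X\in\mathcal X}\Big[g\Big(\frac{X-t_i}h\Big)-Eg\Big(\frac{X-t_i}h\Big)\Big].$$

**Lemma 4.3.** *The number of sign changes of $\hat f_h'$, together with any finite collection of the $W_{ni}(g)$ with $i\in\mathcal P$ and $g\in C_c^\infty$, converges in distribution to $m_0+\sum_{i\in\mathcal P}\nu_i(\lambda_i)$, together with the corresponding $W_i(g)$.*

**Proof.** For $1\le i\le m$, put

$$Y_{ni}(s)=\mathrm{sgn}(A_i)\{nh^3/f(t_i)\}^{1/2}\hat f_h'(t_i+hs)=EY_{ni}(s)+Z_{ni}(s),$$

so that $Z_{ni}(s)=W_{ni}\{K'(s-\cdot)\}$. By Lindeberg's theorem, finitely many $W_{ni}(g)$, with each $g$ bounded and integrable, converge jointly to integrals with respect to independent Wiener processes. The second moments of $Z_{ni}(s)$, $Z_{ni}'(s)$ and $Z_{ni}''(s)$ are bounded uniformly in $n$ and $s$. By Sobolev's embedding, $Z_{ni}$ is tight in $C^1[-L,L]$ for each $L$, and $E\sup_{u\le s\le u+1}Z_{ni}(s)^2\le C$ for all $u$.

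Since $\epsilon$ in (4.1) is arbitrary, $EY_{ni}/\lambda_{ni}\to H_{p_i}$ in $C^1[-L,L]$, where $\lambda_{ni}=|A_i|\{nh^{2p_i+3}/f(t_i)\}^{1/2}$. If $i\in\mathcal P$ then $\lambda_{ni}=\lambda_i$, and $Y_{ni}$ converges weakly to a copy of $\lambda_iH_p+Z$. Otherwise $\lambda_{ni}\to\infty$, and $Y_{ni}/\lambda_{ni}\to H_{p_i}$ in probability. This last polynomial has one simple zero if $p_i$ is odd, and none if $p_i$ is even. The number of sign changes on $[-L,L]$ is continuous in $C^1$ at functions whose zeros are simple and interior. This proves the lemma for sign changes within $Lh$ of the level points.

If $|s|\ge L\ge1$, and $t_i$ is the level point nearest to $t_i+hs\in[a,b]$, then (4.2) gives $|EY_{ni}(s)|\ge c|s|$. Applying Chebyshev's inequality on unit intervals, we find that $\hat f_h'$ has a zero farther than $Lh$ from all level points with probability at most $C/L$. Let $L\to\infty$. ∎

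Lemma 4.3 shows that $P(\hat h\le rh_0)\to G(r)$ for each $r$. Hence $G$ is nondecreasing and the convergence is uniform, which proves part (a).

The next lemma shows that power sums are insensitive to small shifts. Its proof uses the splitting argument familiar from central limit theorems in total variation.

**Lemma 4.4.** *Let $U_1,U_2,\dots$ be independent and uniform on $[0,\frac13]$, or on $[\frac23,1]$, and let $N$ be an independent Poisson variable with mean $\mu$. Put $T=\sum_{i\le N}(1,U_i,\dots,U_i^k)$. There is a constant $\gamma_k$, depending only on $k$, such that*

$$d_{\rm TV}(T,T+y)\le\gamma_k(1+|y|)\,\mu^{-1/2}\qquad\text{for all }y\in\mathbb Z\times\mathbb R^k .$$

**Proof.** In this proof constants depend on $k$ alone. Put $S_q=\sum_{i\le q}(U_i,\dots,U_i^k)$. The map from $(U_1,\dots,U_k)$ to $S_k$ has nonzero Jacobian wherever the coordinates are distinct. So the law of $S_k$ is a mixture giving weight $\pi_k>0$ to a density $\omega$ with $\omega^{1/2}\in C_c^\infty$.

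Splitting $S_q$ into blocks of length $k$, we may write it as a sum of $R$ variables with density $\omega$ and a remainder, all independent given $R$. Here $R$ is binomial with parameters $\lfloor q/k\rfloor$ and $\pi_k$. The squared Hellinger distance between $\omega$ and its translate by $x$ is at most $C|x|^2$. For $R\ge1$, translating each of the $R$ variables by $x/R$ therefore costs at most $C|x|R^{-1/2}$ in total variation. Thus

$$d_{\rm TV}(S_q,S_q+x)\le C(1+|x|)\,E(R+1)^{-1/2}\le C(1+|x|)(q+1)^{-1/2}. \tag{4.7}$$

Write $y=(y_0,x)$, where by symmetry we may assume $y_0\ge0$. Given $N$, the sum $S_{N+y_0}$ is $S_N$ plus an independent vector of length at most $k^{1/2}y_0$. By (4.7),

$$d_{\rm TV}\{(N+y_0,S_N+x),(N+y_0,S_{N+y_0})\}\le C(1+|y|)\,E(N+1)^{-1/2}\le C(1+|y|)\mu^{-1/2}.$$

The distance between $(N+y_0,S_{N+y_0})$ and $(N,S_N)$ equals $d_{\rm TV}(N+y_0,N)$. This is at most $y_0\max_qP(N=q)\le y_0\mu^{-1/2}$. ∎

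We take $\gamma_k$ to be increasing, with $\gamma_k\ge k$.

We now prove (b). Fix $r$, put $h=rh_0$, and let $I_n=I(\hat h\le h)$. Its limit in Lemma 4.3 is a measurable function of the $W_i$. That function can be approximated in mean, to within any $\epsilon>0$, by a continuous $[0,1]$-valued function of finitely many $W_i(g)$ with $g\in C_c^\infty$. Let $\varphi_n$ be the same function of the $W_{ni}(g)$. By Lemma 4.3, $\limsup E|I_n-\varphi_n|\le\epsilon$. For some fixed $L$, $\varphi_n$ depends only on the unordered set $\Xi$ of data in

$$J=\bigcup_{i\in\mathcal P}[t_i-Lh,\,t_i+Lh].$$

We claim that

$$E\,|E(\varphi_n|\mathcal S)-E\varphi_n|\to0. \tag{4.8}$$

By Lemma 4.2(a), (b) and (e), with probability tending to 1, $\hat w$ is one of the boundedly many $w\in\mathcal W$ with $c\le z\le C$, and $\mathcal A_{\hat w}\subseteq\mathcal L$. Fix such a $w$. Then $h/w\le C\tau^{-2/(2p+3)}\to0$, so the cells indexed by $\mathcal A_w$ cover $J$. Put $T=(T_l:l\in\mathcal A_w)$, defined by (2.1) at width $w$. Different cells are independent given $\mathcal S_0$. Hence $E(\varphi_n|\mathcal S)=E(\varphi_n|T)$ on the event $\{\hat w=w,\ \mathcal A_w\subseteq\mathcal L_w\}$. It therefore suffices to show that $\Gamma\to0$, where $\Gamma$ is the total variation distance between the law of $(\Xi,T)$ and the product of its marginals.

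The cells in question have total probability $\pi=O(w)$. The binomial $(n,\pi)$ and Poisson $(n\pi)$ laws are within $\pi$ of each other in total variation (Barbour and Hall (1984)). Replacing the data in these cells by a Poisson process of intensity $nf$ thus changes $\Gamma$ by at most $3\pi$.

After this replacement, $T_l=V_l+V_l'$, where $V_l$ comes from $\Xi$ and the $V_l'$ are independent of one another and of $\Xi$. The set $J\cap B_l$ is an interval of length less than $w/3$, possibly empty, so it misses one of the two outer thirds of $B_l$. On that third the intensity is at least $n/(2M)$. Hence $V_l'$ has an independent summand of the form in Lemma 4.4, with $\mu=nw/(6M)$.

Let $\tilde V_l$ be an independent copy of $V_l$. Then $E|V_l-\tilde V_l|^2\le4(k+1)MLnh$. By convexity of total variation and Lemma 4.4,

$$\Gamma\le3\pi+\sum_{l\in\mathcal A_w}\gamma_k\,(1+E|V_l-\tilde V_l|)\,\mu^{-1/2}\le Cw+C\gamma_k(k+1)^{1/2}(h/w)^{1/2}.$$

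The right side tends to zero by (3.2). This proves (4.8).

Since $\epsilon$ is arbitrary, $P(\hat h\le rh_0|\mathcal S)\to G(r)$ in probability. We showed in Section 4.2 that $\Delta\to0$, so by Theorem 2.1(b) the same limit holds for $P(\hat h^*\le rh_0|\mathcal X)$. Monotonicity and the continuity of $G$ make the convergence uniform in $r$, which proves (b).

It follows that $\hat\pi=1-G(\hat h/h_0)+o_p(1)$, and $G(\hat h/h_0)$ is asymptotically uniform. Also, the true $(1-\alpha)$-quantile $q_n$ of $\hat h$ satisfies $G(q_n/h_0)\to1-\alpha$. In view of (4.5), both the test (2.2) and the ideal test agree, with probability tending to 1, with the test that rejects when $G(\hat h/h_0)>1-\alpha$. This proves (c).

### 4.4. Proof of Theorem 3.3

For part (b), take $k=\lceil\beta\rceil$, and let $\tau\to\infty$ so slowly that $\tau\le\log n$ and $\tau^\beta=o(n^\kappa\eta_n)$. Then apply Theorems 3.1 and 3.2.

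For part (a) we alter the leading Taylor coefficient at a level point, over a window of $L$ bandwidths, and show that the level of a faithful test responds linearly. Put $\psi(\lambda)=P\{\nu(\lambda)=\nu_0\}$.

**Lemma 4.5.** *If $\psi(\lambda)>0$, then $\liminf_{\epsilon\downarrow0}\epsilon^{-1}\{\psi(\lambda+\epsilon)-\psi(\lambda)\}>0$.*

**Proof.** Let $K_r$ be the normal density with standard deviation $r$. For $1\le r\le2$, put

$$Y(r,s)=\lambda\int(s+ru)^pK(u)\,du+\int K_r'(s-u)\,dW(u).$$

The process $r^{3/2}Y(r,rs)$ has the law of $\lambda r^{p+3/2}H_p(s)+Z(s)$. Also, $Y(r,\cdot)$ is the convolution of $Y(1,\cdot)$ with a normal density. Such a convolution cannot increase the number of sign changes (Schoenberg (1950); the extension to functions of polynomial growth follows by truncation). It therefore suffices to prove that $\liminf\epsilon^{-1}P(\mathcal E_\epsilon)>0$, where $\mathcal E_\epsilon$ is the event that $Y(1,\cdot)$ has more than $\nu_0$ sign changes and $Y(1+\epsilon,\cdot)$ has exactly $\nu_0$.

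Let $\xi=W(K)/\|K\|_2$ and $e(r,s)=(K_r'*K)(s)/\|K\|_2$. Then $Y=Y^0+\xi e$, where $Y^0$ is independent of the standard normal variable $\xi$, and $e(1,s)$ has the sign of $-s$. Put $Y^x=Y^0+xe$, and note that $\partial_rY^x=r\,\partial_s^2Y^x$. Almost surely:

1. $Y^x(r,s)\sim\lambda s^p$ as $|s|\to\infty$, uniformly for $(r,x)$ in compact sets.
2. $Y^x(1,0)\neq0$, this value being the same for all $x$.
3. For no $x$ does $Y^x(1,\cdot)$ have a zero of multiplicity three or more.

Property 3 follows from Bulinskaya's lemma, applied to $Y(1,s)+xe(1,s)$ and its first two derivatives in $s$, regarded as a field in $(s,x)$.

Let $O$ be the open set of $x$ for which $Y^x(1,\cdot)$ has exactly $\nu_0$ zeros, all simple. It depends only on $Y^0$, and is nonempty with probability at least $\psi(\lambda)$. It is bounded above, since for large $x$ we have $Y^x(1,-1)>0>Y^x(1,1)$, which forces at least $\nu_0+2$ zeros.

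Suppose $O$ is nonempty, and put $x^*=\sup O$ and $y=Y^{x^*}(1,\cdot)$. As a limit of functions with $\nu_0$ sign changes, $y$ has no more than $\nu_0$ of them, and by property 1 it has no fewer. By property 3 it has exactly $\nu_0$ simple zeros and finitely many double zeros. There is at least one double zero, since $x^*\notin O$.

Consider a double zero, near which, say, $y\ge0$. There $\partial_rY^{x^*}=y''>0$ at $r=1$. So on a fixed neighbourhood of this zero, for small $\epsilon$ and $|x-x^*|$,

$$Y^x(1+\epsilon,s)\ge y(s)+c\epsilon-C|x-x^*| ,$$

where $c$ and $C$ depend on $Y^0$. The case $y\le0$ is symmetric. Hence there is $\eta=\eta(Y^0)>0$ such that $Y^x(1+\epsilon,\cdot)$ has exactly $\nu_0$ sign changes whenever $\epsilon$ is small and $|x-x^*|\le\eta\epsilon$.

On the other hand, a double zero $s_0$ is nonzero by property 2, and so $e(1,s_0)\ne0$. For all $x$ close to $x^*$ on one side, $Y^x(1,s_0)=(x-x^*)e(1,s_0)$ has sign opposite to that of $y''(s_0)$. Then $Y^x(1,\cdot)$ has at least $\nu_0+2$ sign changes. Thus $\mathcal E_\epsilon$ occurs when $\xi$ lies in an interval of length $\eta\epsilon$ with endpoint $x^*$. It follows that $\liminf\epsilon^{-1}P(\mathcal E_\epsilon|Y^0)>0$ with positive probability, and Fatou's lemma completes the proof. ∎

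Fix $g\in C_c^\infty$ with $\int g=0$ and $g(s)=s^{p+1}/(p+1)$ on $[-1,1]$. For $L\ge1$, put

$$g_L(s)=L^{p+1}g(s/L),\qquad \chi_L=E\big[I\{\nu(\lambda)=\nu_0\}\,W(g_L)\big].$$

Then $|g_L'(s)|\le C|s|^p$ uniformly in $L$, and $g_L'(s)=s^p$ for $|s|\le L$.

**Lemma 4.6.** *If $\psi(\lambda)>0$, then $\liminf_{L\to\infty}\chi_L>0$.*

**Proof.** Put $R_L=K*g_L'-H_p$. This function is real analytic and not identically zero, and it tends to zero pointwise as $L\to\infty$. It and its first two derivatives are bounded by $C(1+|s|)^p$, uniformly in $L$. Define

$$Y_y(s)=(\lambda+\epsilon)H_p(s)+y\,\epsilon R_L(s)+Z(s).$$

The probability that $Y_0$ has $\nu_0$ zeros is $\psi(\lambda+\epsilon)$. The process $Y_1$ is obtained from $\lambda H_p+Z$ by adding $\epsilon g_L(u)\,du$ to $dW(u)$. By the Cameron–Martin formula, for fixed $L$ it has $\nu_0$ zeros with probability $\psi(\lambda)+\epsilon\chi_L+o(\epsilon)$.

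The numbers of zeros of $Y_0$ and $Y_1$ can differ only if the field $V(s,y)=(Y_y(s),Y_y'(s))$ vanishes somewhere in $\mathbb R\times[0,1]$. At a zero of $V$ we have $|\det V'|=\epsilon|R_L(s)Y_y''(s)|$. Almost surely this is nonzero at every zero of $V$. Indeed, triple zeros are excluded by Bulinskaya's lemma, and at each of the countably many zeros of $R_L$ we have $Y_y(s)=Y_0(s)\ne0$.

For $\epsilon$ less than a constant not depending on $L$, and $0\le y\le1$, we have $|EY_y(s)|\ge\frac12\lambda|s|^p-1$. The density of $V(s,y)$ at 0 is therefore at most $Ce^{-cs^2}$. Gaussian regression shows that $E\{|Y_y''(s)|\mid V(s,y)=0\}\le C(1+|s|)^p$. Rice's formula now gives

$$|\psi(\lambda)+\epsilon\chi_L+o(\epsilon)-\psi(\lambda+\epsilon)|\le C\epsilon\int|R_L(s)|\,(1+|s|)^pe^{-cs^2}\,ds .$$

Divide by $\epsilon$, let $\epsilon\downarrow0$, and then let $L\to\infty$. The integral tends to zero by dominated convergence, and Lemma 4.5 gives the result. ∎

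We return to part (a). Write $f=f_0$, and label its level points so that $1\in\mathcal P$. Choose $r$ with $G(r)=1-\alpha$, and put $h=rh_0$. Since $f$ has exactly $j$ modes, the event defining $G(r)$ is that $\nu_i(\lambda_i)=\nu_0$ for every $i\in\mathcal P$. Hence $\prod_{i\in\mathcal P}\psi(\lambda_i)=1-\alpha$. We take $\lambda=\lambda_1$ in the definition of $\chi_L$.

Fix $L$, put $\theta=c_1(Lh)^{\beta-p-1}$, and define

$$f_n(x)=f(x)+\theta h^{p+1}g_L\Big(\frac{x-t_1}h\Big)=f(x)+c_1(Lh)^\beta g\Big(\frac{x-t_1}{Lh}\Big).$$

Once $Lh\le1$, we have $\|f_n-f\|_\beta\le Cc_1$ with $C$ not depending on $L$. Choose $c_1>0$ so that this is at most $M-M'$. The perturbation has integral zero, vanishes at $t_1$, and is supported on an interval shrinking to $t_1$. Also $|f_n'(x)-f'(x)|\le C\theta|x-t_1|^p$, and $\theta\to0$. So for large $n$, $f_n$ is a density with the same level points, orders and modes as $f$, and it satisfies (3.1). That is, $f_n\in\mathcal F$.

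Put $\zeta(x)=h^{p+1}g_L\{(x-t_1)/h\}/f(x)$ and $S_n=\sum_{X\in\mathcal X}\zeta(X)$. Under $f$ we have $E\zeta=0$ and $nE\zeta^2=O(1)$. The likelihood ratio of $f_n$ to $f$ is $\prod\{1+\theta\zeta(X)\}$. It differs from $1+\theta S_n$ by a term with second moment

$$(1+\theta^2E\zeta^2)^n-1-n\theta^2E\zeta^2=O(\theta^4).$$

If $\phi_n$ is the indicator that the given test rejects, then

$$E_{f_n}\phi_n-E_f\phi_n=\theta\,E_f(\phi_nS_n)+O(\theta^2). \tag{4.9}$$

By continuity of $f$ at $t_1$, the difference between $S_n$ and $\mathrm{sgn}(A_1)\,r^{p+3/2}f(t_1)^{-1/2}W_{n1}(g_L)$ tends to zero in mean square. By faithfulness and Theorem 3.2(a), $\phi_n-I(\hat h>h)\to0$ in probability. Since $S_n$ is bounded in mean square, Lemma 4.3 yields

$$|E_f(\phi_nS_n)|\to r^{p+3/2}f(t_1)^{-1/2}\,|\chi_L|\prod_{i\in\mathcal P,\ i\ne1}\psi(\lambda_i).$$

The product is at least $1-\alpha$. The level error at one of $f$ and $f_n$ is at least half the absolute value of (4.9), and $\theta=c_1(Lr)^{\beta-p-1}n^{-\kappa}$. Therefore

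$$\liminf_{n\to\infty}\ n^\kappa\sup_{\mathcal F}|P(\text{reject }H_0)-\alpha|\ge c\,L^{\beta-p-1}|\chi_L|,$$

where $c>0$ does not depend on $L$. By Lemma 4.6, the right side diverges as $L\to\infty$. This proves part (a).

### 4.5. Proofs of Theorems 3.4 and 3.5

For Theorem 3.4(a), fix $h$ so small that the values $f_h(x_i)$ satisfy the same strict inequalities as the $f(x_i)$. By the law of large numbers, so do the $\hat f_h(x_i)$, with probability tending to 1. Since $\hat f_h$ vanishes at infinity, it then has at least $j+1$ modes. Thus $\hat h>h>1/\log n\ge\hat w(\log n)$, and the test rejects.

For Theorem 3.4(b), note that $n\int(f_n-f)^2/f=O(nh_0^{2p+3})=O(1)$. The likelihood ratio therefore has bounded second moment under $f$, and $P_{f_n}(\mathcal E)\le CP_f(\mathcal E)^{1/2}$ for every event $\mathcal E$. Now apply Theorem 3.2(c).

Under the conditions of Theorem 3.5, $\log f$ has $p+1$ continuous derivatives near the level points. So for cells there, $\rho_l\le\epsilon_nw^{p+1}$ for all $w\in\mathcal W$, where $\epsilon_n\to0$ does not depend on $\tau$ or $k$. The calculation at (4.6), with $\beta=p+1$, gives $\Delta\le C\tau^{p+1}\epsilon_n+o(1)$. This tends to zero if $\tau$ is bounded or diverges sufficiently slowly. Convergence of the level then follows from Theorem 2.1(a) and (4.5). The proof of Theorem 3.2 used Hölder continuity only to show that $\Delta\to0$, and so it applies without change.
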